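# How Many Fine-tuning Runs Does It Take to Find the Compute-Optimal Split?

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct way to divide a training budget between pretraining and fine-tuning is to fine-tune many checkpoints and keep the best. We determine how many such runs are needed in the ridge gradient descent model of Buna, Liu and Rebeschini. Suppose there are $T+1$ feasible splits and the fine-tuning phase has condition parameter $\kappa$, and put $\Lambda=\ln(\kappa/\varepsilon)$. For small $\varepsilon$, finding a split whose excess risk is within a factor $1+\varepsilon$ of the best takes $\Theta(\Lambda\ln(1+T/\Lambda))$ runs. This holds at every budget, without any assumption on the dimension, the pretraining spectrum or spectral gaps. For $1\ll\Lambda\ll\ln T$ we also obtain the leading constant: the answer is $(2/\pi^2+o(1))\,\Lambda\ln T$. Randomisation does not improve the order when $\ln T\le(\kappa/\varepsilon)^{1/4}$. Technically, the upper bounds interpolate under a log-convex envelope, and the lower bounds realise prescribed analytic functions as risk curves of non-commuting ridge problems.

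## 1 Introduction

When pretraining and fine-tuning share a budget, one has to decide when to switch. Empirical studies probe this decision by fine-tuning intermediate checkpoints [14]. Each checkpoint costs a training run, so only a few can be tried.

Buna, Liu and Rebeschini [3] formalise the problem for two ridge objectives, with minimisers $\widehat w$ and $\widehat w'$, trained in turn by gradient descent (GD). A split $t\in\{0,\dots,T\}$ produces a fine-tuning update $\Delta_t$. It is compared with $\Delta=\widehat w'-\widehat w$ through the *allocation curve*
$$f(t)=\|\Delta_t-\Delta\|_{H'}^2,$$
where $H'$ is the fine-tuning Hessian. They locate the minimiser of $f$ once $T$ exceeds an instance-dependent threshold, using spectral information about both problems. Their baseline, which needs neither the threshold nor the spectra, is a sweep through all $T+1$ splits. We ask how much of this sweep is necessary:

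> *How many splits must be tried in order to find one that is nearly optimal?*

There are two obstacles. When the Hessians do not commute, $f$ can have a narrow valley that bisection misses. Moreover, $\min f$ can be exponentially small in $T$, or zero, so a small additive error does not give a useful guarantee.

### 1.1 Our contributions and technical challenges

**The cost of finding the split.** Let $\eta'$ be the fine-tuning step-size and let $\kappa\ge 1/(\eta'\lambda_{\min}(H'))$. Write $N$ for the worst-case number of evaluations needed to find $\widehat t$ with $f(\widehat t)\le(1+\varepsilon)\min f$. With $\Lambda=\ln(\kappa/\varepsilon)$, Theorems 3 and 5 give
$$N=\Theta\Big(\Lambda\ln\Big(1+\frac T\Lambda\Big)\Big),\qquad\text{and}\qquad N\sim\frac{2}{\pi^2}\,\Lambda\ln T\quad\text{if }1\ll\Lambda\ll\ln T .$$
For a training budget $B$, this reduces the $\Theta(BT)$ cost of the sweep to $O(B\Lambda\ln T)$.

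**The role of the geometry.** For commuting Hessians, the product $\Lambda\ln T$ can be replaced by the sum $\ln T+\Lambda\ln\kappa$ (Proposition 6). In the other direction, two features of $f$ are essential. If the ridge term is removed from the norm, or if the final iterate is scored in place of the update, then $\Omega(T)$ evaluations are necessary (Proposition 2).

**Relative accuracy and exact values.** For the upper bounds, we show that $f$ is within a factor $\mathrm{poly}(\kappa)$ of a log-convex function at all splits but one. For the lower bounds, the difficulty is that $f$ is analytic, so an exact value far from a valley may reveal it. We construct ridge problems that hide a valley and agree *exactly* with all the answers given to the algorithm.

### 1.2 Related work

**Compute allocation and checkpoint selection.** The closest work is [3], whose model and closed form for $f$ we use. It also proposes estimating the limiting split by Lanczos iterations, and leaves the accuracy of that estimate open. Patel et al. [13] analyse another model of compute-limited multistage training. Checkpoint choice is studied empirically in [4, 14]. We know of no earlier sublinear bound, or lower bound, on the evaluations needed to minimise the allocation curve at a given budget.

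**Safe grids and approximately convex search.** Ndiaye et al. [9] give grids for regularisation paths with additive guarantees, of size $O(\varepsilon^{-1/2})$ for least squares. Belloni et al. [2] give a three-point search for approximately log-concave functions on a line. The first stage of our algorithm adapts their routine. On its own, that stage would only give a $\mathrm{poly}(\kappa)$ approximation. Proposition 2(i) is in the spirit of the prescribed generalisation curves of Chen et al. [5].

**Recovery of analytic functions.** Optimal interpolation by Blaschke products goes back to Osipenko [12], and we use this formula. Geometric nodes and the constant $\pi^2$ are familiar from rational approximation and Zolotarev numbers [1, 11]. Those results concern additive error under a known bound. Here the bound is unknown, the error is relative, and the extremal function must be the risk curve of a ridge problem with the right conditioning.

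**Lower bounds from exact values.** Our deterministic arguments use resisting oracles in the sense of [10]. Exact-value lower bounds for high-dimensional convex optimisation were recently obtained in [8, 15]. Their hardness comes from the dimension of the search space, whereas our search space is one-dimensional.

### 1.3 Notation and organisation of the paper

We write $[T]=\{0,\dots,T\}$ and $\|v\|_A^2=v^\top Av$. An unmarked norm is Euclidean or spectral. Constants are absolute unless they carry a subscript.

Section 2 sets up the problem and Section 3 states the results. Appendix A fixes further notation, Appendix B explains the constant $2/\pi^2$, and Appendix C contains all proofs.

## 2 Problem settings

**Ridge regression and gradient descent.** Following [3], let
$$R_{\rm pre}(w)=\tfrac1{2n}\|Xw-y\|^2+\tfrac\gamma2\|w\|^2,\qquad R_{\rm fine}(w)=\tfrac1{2n'}\|X'w-y'\|^2+\tfrac{\gamma'}2\|w\|^2,$$
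with $\gamma,\gamma'>0$ and Hessians $H$ and $H'=\widehat\Sigma'+\gamma'I$. The step-sizes satisfy $0<\eta<1/\|H\|$ and $0<\eta'<1/\|H'\|$. Iterations have integer costs $c_{\rm p}$ and $c_{\rm f}$, and the budget is $B=LT$ with $L=\operatorname{lcm}(c_{\rm p},c_{\rm f})$.

Split $t\in[T]$ starts at zero and takes $k(t)=Lt/c_{\rm p}$ steps on $R_{\rm pre}$, reaching $w_{k(t)}$. It then takes $\ell(t)=L(T-t)/c_{\rm f}$ steps on $R_{\rm fine}$, reaching $w'_{\ell(t)}$. With $\Delta_t=w'_{\ell(t)}-w_{k(t)}$,
$$f(t)=\|\Delta_t-\Delta\|^2_{H'}=2\big(R_{\rm fine}(\widehat w+\Delta_t)-R_{\rm fine}(\widehat w')\big).$$

For $\kappa\ge4$, let $\mathcal F_\kappa$ be the set of allocation curves of all instances, in any dimension, with $\eta'\lambda_{\min}(H')\ge1/\kappa$. Any $\kappa\ge 1/(\eta'\gamma')$ satisfies this inequality, so a valid $\kappa$ is known from the hyperparameters.

**Lemma 1.** *The class $\mathcal F_\kappa$ consists exactly of the functions $f(t)=\|g(t)\|_A^2$, where*
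$$g(t)=(I-E(t))u(t)-E(t)\Delta,\qquad u(t)=e^{-tG}w,\qquad E(t)=(I-A)^{\ell(t)},\tag{1}$$
*with $G\succ0$, $\kappa^{-1}I\preceq A\prec I$, and arbitrary vectors $w,\Delta$. It is closed under sums and non-negative multiples.*

**Search model.** An algorithm knows $T,\kappa,\varepsilon$ and the costs. It adaptively chooses splits $t$, receives the exact values $f(t)$, and returns a split $\widehat t$. Formally, it is a measurable decision tree. We call $\widehat t$ *$\varepsilon$-optimal* if $f(\widehat t)\le(1+\varepsilon)\min_{[T]}f$, and we assume $0<\varepsilon\le1$ throughout.

Let $N(T,\kappa,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm returns an $\varepsilon$-optimal split for every $f\in\mathcal F_\kappa$. Define $N^{\rm ran}$ likewise for randomised algorithms that succeed with probability at least $2/3$ on every $f$.

This models a checkpoint sweep, which sees only scores. As in [3], a score presupposes the anchor $\widehat w$. Methods that inspect the data or the weights lie outside the model.

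## 3 The cost of finding the optimal pretrain/fine-tune split

### 3.1 Warm-up: two criteria that need a linear sweep

We start with the two other criteria discussed in [3]. For the prediction seminorm, their localisation theorem assumes a no-kernel-hitting condition, namely $\|\widehat w-w_{k(t)}\|_{\widehat\Sigma'}\ne0$ during a burn-in period. That condition does not make the search easier.

**Proposition 2.** *Let $\kappa=4$, and consider deterministic algorithms.*

*(i) Every positive sequence on $[T]$ equals $\|\Delta_t-\Delta\|^2_{\widehat\Sigma'}$ for an instance that satisfies the no-kernel-hitting condition at all integers $t\ge0$. Minimising this criterion within a factor $2$ requires all $T+1$ evaluations.*

*(ii) For large $T$, minimising the unanchored criterion $\|w'_{\ell(t)}-\widehat w'\|_{H'}^2$ within a factor $2$ requires at least $\lfloor T/30\rfloor$ evaluations.*

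### 3.2 General case: matching bounds at every budget

**Theorem 3 (Order of the search cost).** *There is an absolute constant $\varepsilon_0>0$ such that, for all $T\ge1$, $\kappa\ge4$ and $\varepsilon\le\varepsilon_0$,*
$$N(T,\kappa,\varepsilon)=\Theta\big(\Lambda\ln(1+T/\Lambda)\big),\qquad\Lambda=\ln(\kappa/\varepsilon).$$
*The upper bound holds for all $\varepsilon\le1$. If $\ln T\le(\kappa/\varepsilon)^{1/4}$, the lower bound also holds for $N^{\rm ran}$.*

The full sweep is therefore optimal up to constants when $T\lesssim\Lambda$. For larger budgets, the cost is of order $\Lambda$ runs per doubling of $T$.

**Remark 4.** The hard instances in the randomised bound share their pretraining problem, their shift $\Delta$ and both spectra. They also share the limiting fraction $\theta^*$ of [3], so knowing these quantities does not help.

The upper bound applies unchanged to $f+c$ for any unknown $c\ge0$. Hence, if $R_{\rm fine}(\widehat w')$ is unknown, the same algorithm minimises the raw risk $R_{\rm fine}(\widehat w+\Delta_t)$ within a factor $1+\varepsilon$.

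### 3.3 Large budgets: the leading constant

**Theorem 5 (Sharp constant).** *For every $\delta>0$ there is $C_\delta$ such that, whenever $\kappa\ge4$, $\varepsilon\le1$ and $C_\delta\le\Lambda\le(\ln T)/C_\delta$,*
$$\left|\frac{N(T,\kappa,\varepsilon)}{\ln(\kappa/\varepsilon)\,\ln T}-\frac2{\pi^2}\right|\le\delta .$$

To leading order, conditioning and accuracy enter only through $\kappa/\varepsilon$. The algorithm first finds a window containing the optimum. It then spends almost all its runs on a geometric grid with ratio about $\exp(\pi^2/(2\Lambda))$, measured from the left end of the window.

The factor $\Lambda$ in front of $\ln T$ is caused by non-commutativity.

**Proposition 6.** *If $H$ and $H'$ are known to commute, then $O(\ln T+\Lambda\ln\kappa)$ evaluations suffice.*

## 4 Conclusion

In the ridge model, a near-optimal split can be found with logarithmically many fine-tuning runs. We determined their number up to constants at every budget, and asymptotically at large budgets. Our algorithms assume exact scores, and we have not treated noisy ones. We also leave open the randomised complexity for $\ln T>(\kappa/\varepsilon)^{1/4}$, and whether randomisation improves the constant $2/\pi^2$.

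## References

1. B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.*, 2017.
2. A. Belloni, T. Liang, H. Narayanan and A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. *COLT*, 2015.
3. A. Buna, F. Liu and P. Rebeschini. Compute-optimal pretrain–fine-tune in ridge gradient descent. arXiv:2609.16262, 2026.
4. Y. Chang, W. Zhang and Y. Wu. From checkpoint variation to selection gains in supervised fine-tuning. arXiv:2609.36569, 2026.
5. L. Chen, Y. Min, M. Belkin and A. Karbasi. Multiple descent: design your own generalization curve. *NeurIPS*, 2021.
6. P. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.
7. L. Fejér. Über Interpolation. *Nachr. Ges. Wiss. Göttingen*, 1916.
8. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
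9. E. Ndiaye, T. Le, O. Fercoq, J. Salmon and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.
10. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
11. D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
12. K. Yu. Osipenko. Optimal interpolation of analytic functions. *Math. Notes* 12:712–719, 1972.
13. N. Patel, J. H. Lee, B. Confavreux and A. Saxe. An analytical model of compute-limited multistage training pipelines. arXiv:2611.13276, 2026.
14. K. Sun and M. Dredze. Amuro and Char: analyzing the relationship between pre-training and fine-tuning of large language models. 2025.
15. H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Additional notation

Formula (1) extends to complex $z$, and $f(z)=g(z)^\top Ag(z)$ is entire. For real $t\in[0,T-1]$, put
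$$v(t)=\sum_{j\ge1}E(t)^j\Delta,\qquad a(t)=\|u(t)\|,\qquad b(t)=\|v(t)\|,\qquad\Phi=4(a+b)^2 .$$
Then $g=(I-E)(u-v)$. We also write $F(z)=u(z)^\top Au(z)$ and $K=500\kappa^5$.

Finally, let $\Gamma(x)=\ln\coth(|x|/2)$. This function decreases in $|x|$, and
$$\int_0^\infty\Gamma=2\sum_{j\text{ odd}}j^{-2}=\frac{\pi^2}4,\qquad\left|\frac{t-s}{t+s}\right|=e^{-\Gamma(\ln t-\ln s)}\quad(s,t>0).\tag{2}$$

## B Proof sketch of Theorem 5

On most of the relevant window, $f$ is extremely close to $F$. For real $s$, the bound $|F(z)|\le\kappa F(s)$ holds throughout the half-plane $\Re z\ge s$. We must therefore recover a bounded analytic function to a fraction $\varepsilon/\kappa=e^{-\Lambda}$ of its bound. By (2), nodes of density $\rho$ in $\ln t$ leave an uncertainty of about $e^{-\rho\pi^2/2}$. This gives $\rho=2\Lambda/\pi^2$.

With fewer nodes, a Blaschke product vanishing at all of them exceeds $e^{-\Lambda}$ somewhere, and we use it to create a valley. We write the resulting curve as a sum of squares of Laplace transforms, realise each square by a ridge problem, and correct the remaining errors at the queried splits.

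## C Proofs

### C.1 Proof of Lemma 1

Unrolling GD, as in [3, Lemma 2], gives
$$\widehat w-w_{k}=(I-\eta H)^k\widehat w,\qquad w'_\ell-\widehat w'=(I-\eta'H')^\ell(w_k-\widehat w').$$
This yields (1) with $A=\eta'H'$ and $G=-(L/c_{\rm p})\ln(I-\eta H)$, after dividing $\widehat w$ and $\Delta$ by $\sqrt{\eta'}$.

Conversely, take $\eta=\eta'=1$. Every positive definite matrix is a ridge Hessian with an invertible square design and a small penalty. The labels can then be chosen to give any minimiser. Sums of curves are obtained from direct sums of instances, and multiples by scaling $(w,\Delta)$. ∎

### C.2 Proof of Proposition 2

**(i)** Let $s_0,\dots,s_T>0$. Take $G=\operatorname{diag}(1,\dots,T+1)$ and let $m$ be the unit vector with equal positive entries. Put $X'=m^\top/2$, $\gamma'=1/4$ and $\eta'=1$. The criterion equals
$$\tfrac14\big((1-2^{-\ell(t)})\,y(t)-2^{-\ell(t)}D\big)^2,\qquad y(t)=m^\top u(t),\quad D=m^\top\Delta .$$
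Whatever $w$ is, the downstream label can be chosen so that $D=2\sqrt{s_T}$. It remains to impose
$$y(t)=\frac{2\sqrt{s_t}+2^{-\ell(t)}D}{1-2^{-\ell(t)}}>0\qquad(0\le t<T).$$

A non-zero combination of $T+1$ real exponentials has at most $T$ real zeros. The solutions therefore form a line $y_1+\theta y_0$, where $y_0$ vanishes only at $0,\dots,T-1$. For all but countably many $\theta$, the solution has no zero at a non-negative integer. This is the no-kernel-hitting condition.

For the lower bound, answer $1$ to every query. If some split is never evaluated, give it the value $3$ when it is the output, and $1/3$ otherwise.

**(ii)** Let $n=\lfloor T/30\rfloor$, $r=L/c_{\rm f}$ and $\sigma=(1+120^n)^{-1}$. Take $\Delta=0$ and $u_j(t)=(3/4)^{rt}e^{-jt/T}$ for $0\le j\le n$. Add one coordinate on which $u$ vanishes.

Given $h(t)=\sum_{j=0}^nc_je^{-jt/T}$ with $\sum|c_j|\le1/\sigma$, set $m_j=\sigma c_j$ and use the extra coordinate to make $m$ a unit vector. Let $A=\frac12I-\frac14mm^\top$. The criterion is $\|E(t)u(t)\|_A^2$, which equals $(3/4)^{2rT}$ times
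$$\tfrac14\sigma^2h(t)^2+\tfrac12\big(\tfrac23\big)^{2\ell(t)}\Big(\sum_{j=0}^ne^{-2jt/T}-\sigma^2h(t)^2\Big).\tag{3}$$
The last bracket lies in $[0,n+1]$.

Suppose that an algorithm makes fewer than $n$ queries, and answer as if $h\equiv1$. Let $Q$ be a set of $n$ splits containing the queries and the output. The $n$-th finite difference of $\prod_{s\in Q}(t-s)$ with step $D=\lfloor T/(2n)\rfloor$ is $n!D^n$. Hence some integer $t_1\in[0,T/2]$ satisfies
$$\prod_{s\in Q}|t_1-s|\ge n!\,(D/2)^n\ge(T/(8e))^n .$$
Choose
$$h(t)=1-\prod_{s\in Q}\frac{e^{-t/T}-e^{-s/T}}{e^{-t_1/T}-e^{-s/T}} .$$
Each denominator has modulus at least $|t_1-s|/(eT)$, so $\sum|c_j|\le1+(16e^2)^n\le1/\sigma$.

The answers are unchanged. At the output, (3) is at least $\sigma^2/4$. At $t_1$ it is at most $\frac12(n+1)(2/3)^T=o(\sigma^2)$. ∎

### C.3 Proof of the upper bound in Theorem 3

We search over $[T-1]$ and compare the result with $f(T)$ at the end. We may assume $(w,\Delta)\ne(0,0)$.

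**Lemma 7 (Envelope).** *The function $\Phi$ is log-convex on $[0,T-1]$, and $|f(z)|\le\Phi(\Re z)$ for $0\le\Re z\le T-1$. We have $f\ge\Phi/K$ at all but at most one point of $[T-1]$. For distinct $s,t\in[T-1]$,*
$$\max\{\Phi(s),\Phi(t)\}\le K\max\{f(s),f(t)\}.\tag{4}$$

*Proof.* Both $a^2$ and $b^2$ are non-negative combinations of exponentials in $t$, so $a+b$ is log-convex. Imaginary shifts multiply $u$ and $E$ by unitary matrices. Thus $\|g(z)\|\le2a(\Re z)+b(\Re z)$, which proves the upper bound.

The function $a$ is non-increasing. In an eigenbasis of $A$ we see that
$$b(t)\le e^{-(t'-t)/\kappa}\,b(t')\qquad(t\le t').\tag{5}$$
So at most one integer $t_c$ has $|\ln(b/a)|<1/(2\kappa)$, and there is none if $w=0$ or $\Delta=0$. At every other integer,
$$|a-b|\ge(a+b)\tanh\frac1{4\kappa}\ge\frac{a+b}{5\kappa}.$$
Since $A\succeq I/\kappa$ and $I-E\succeq I/\kappa$, at those integers
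$$f\ge\kappa^{-3}(a-b)^2\ge\Phi/(100\kappa^5).$$

By monotonicity, $a(t)+b(t)\ge\min\{a(t_c),b(t_c)\}$ for every $t$. Hence $\Phi(t_c)\le(1+e^{1/8})^2\Phi(t)\le5\Phi(t)$, and (4) follows. ∎

**Lemma 8 (Window).** *With $O(\ln(1+T))$ evaluations one can find either a minimiser of $f$ on $[T-1]$, or integers $p<q$ and a number $U>0$ such that:*

- *$[p,q]$ contains all minimisers of $f$ on $[T-1]$;*
- *$\Phi\le U$ on $[p,q]$;*
- *$f\ge U_0:=UK^{-10}$ at all but at most one integer of $[p,q]$.*

*Proof.* By log-convexity and (4), integers $s<x<t$ satisfy $f(x)\le K\max\{f(s),f(t)\}$. So whenever $f(x)>Kf(x')$, we may discard $x$ and everything on the side of $x$ away from $x'$.

Start from $[p,q]=[0,T-1]$. If $q-p<12$, evaluate every remaining split. Otherwise put $h=\lfloor(q-p)/4\rfloor$ and evaluate $x_i=p+ih$ for $i=1,2,3$. If two values differ by a factor greater than $K$, discard as above and repeat. Each round removes a constant fraction of the interval.

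If no discard is possible, put $\vartheta=\max_if(x_i)$. By (4), $\vartheta>0$ and $\vartheta/K\le\Phi(x_i)\le K\vartheta$. Every point of $[p,q]$ is within $3h$ of $x_2$. Extrapolating the chords of $\ln\Phi$ through $x_2$ gives $\Phi\ge\vartheta K^{-7}$ on $[p,q]$.

If $f(p)>K\vartheta$, bisection in $[p,x_1]$ finds $p'$ with $f(p'-1)>K\vartheta\ge f(p')$. We then replace $p$ by $p'$. Treat $q$ symmetrically. Now (4) gives $\Phi\le U:=K^2\vartheta$ on $[p,q]$, and Lemma 7 gives the last property. ∎

Let $f^*=\min_{[T-1]}f$. Any integer $\widehat t\in[p,q]$ with
$$f(\widehat t)\le f^*+\varepsilon U_0/2\tag{6}$$
satisfies $f(\widehat t)\le(1+\varepsilon)f^*$. This is immediate if $f^*\ge U_0/2$. Otherwise $f(\widehat t)<U_0$, so $\widehat t$ is the single exceptional point, which is the minimiser.

It remains to interpolate. Let $M=\lceil\log_2(16K^{10}/\varepsilon)\rceil=\Theta(\Lambda)$. Let $J\subset[p,q]$ be an interval at distance $\rho$ from $\{p,q\}$, of length at most $\rho/2$. Cauchy's estimate gives $|f^{(M)}|/M!\le U\rho^{-M}$ on $J$. Lagrange interpolation at any $M$ integers of $J$ therefore has error at most
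$$U2^{-M}\le\varepsilon U_0/16\tag{7}$$
on $J$. If $J$ contains fewer than $M$ integers, we evaluate all of them.

Evaluate the splits within distance $M$ of $\{p,q\}$, and cover the rest by such intervals with geometrically growing lengths. For any $W\ge1$, this gives:

> (∗) All splits of the window within distance $W$ of $\{p,q\}$ can be estimated to accuracy (7) with $O(\Lambda\ln(2+W/\Lambda))$ evaluations.

Take $W=T$. The split with the smallest estimate satisfies (6). Since $\ln(1+T)\le\Lambda\ln(1+T/\Lambda)$, this proves the bound for $T\ge\Lambda$. For $T<\Lambda$, use the full sweep.

We used only the conclusions of Lemma 7. They also hold for the pair $(f+c,\Phi+c)$ with $c\ge0$, as claimed in Remark 4. ∎

### C.4 Proof of Proposition 6

We have $a,b\le\sqrt U/2$ on the window. For $t\in[p,q-W]$, inequality (5) gives
$$\|g-u\|\le\|Eu\|+\|E\Delta\|\le\sqrt Ue^{-W/\kappa}.$$
Hence, for any instance,
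$$|f(t)-F(t)|\le2Ue^{-W/\kappa}\qquad(p\le t\le q-W).\tag{8}$$

If the Hessians commute, then $F$ is non-increasing. Take $W=\lceil\kappa\ln(16K^{10}/\varepsilon)\rceil$. By (8), $f(q-W)\le f(t)+\varepsilon U_0/4$ for all $t\in[p,q-W]$. To obtain (6), it therefore suffices to apply (∗) with this $W$. That costs $O(\Lambda\ln\kappa)$ evaluations in addition to Lemma 8. ∎

### C.5 Proof of the upper bound in Theorem 5

Fix $\delta\in(0,1/9)$. Here and in C.6, asymptotic statements refer to $\Lambda\to\infty$ and $\Lambda/\ln T\to0$ with $\delta$ fixed.

Apply Lemma 8 and measure time from $p$. Put $W=\lceil\kappa\ln^3T\rceil$ and $D=q-p-W$. Let $R\ge4/\delta$ be an integer, depending only on $\delta$, such that $Y=\frac12\ln R$ satisfies $\int_0^Y\Gamma\ge(1-\delta/2)\pi^2/4$.

**Step 1: Reduction to $F$.** By (∗), the splits outside $[W,D]$ cost $O(\Lambda\ln W)=o(\Lambda\ln T)$ evaluations. On $[0,D]$, inequality (8) gives $|f-F|\le2Ue^{-\ln^3T}$.

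Every interpolation formula below uses $O_\delta(\Lambda)$ distinct integer nodes and has weights of modulus at most $(2T)^{O_\delta(\Lambda)}$. Using values of $f$ in place of values of $F$ thus adds an error of at most $Ue^{-(\ln^3T)/2}=o(e^{-2\Lambda}U_0)$.

Since $|F|\le U$ on $\Re z\ge0$, the argument for (7) applies to $F$ with $\rho$ equal to the distance from $0$. Consequently:

> (∗∗) Any set $[x,R^3x]\cap[W,D]$ can be estimated to accuracy $\varepsilon U_0/8$ with $O_\delta(\Lambda)$ evaluations.

**Step 2: Rational interpolation.** Let $\phi$ be bounded and holomorphic on $\Re z\ge0$. For distinct $x_i>0$, put $\mathcal B(z)=\prod_i\frac{z-x_i}{z+x_i}$, and let $\mathcal B_i$ omit the $i$-th factor. Then, for $x>0$,
$$\Big|\phi(x)-\sum_i\frac{4xx_i}{(x+x_i)^2}\frac{\mathcal B_i(x)}{\mathcal B_i(x_i)}\phi(x_i)\Big|\le|\mathcal B(x)|\sup|\phi| .\tag{9}$$
This is the classical recovery formula [12]. To verify it, apply the residue theorem to $\frac{\phi(z)}{\mathcal B(z)}\frac{2x}{z^2-x^2}$ in the right half-plane. On the imaginary axis $|\mathcal B|=1$, and $\int_{\mathbb R}\frac{2x}{x^2+y^2}\,dy=2\pi$.

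**Step 3: The grid.** Put $h=\pi^2/(2(1+6\delta)\Lambda)$, and evaluate $f$ at all points $t_i=\lceil e^{ih}\rceil\le D$ with $i\ge0$. Call the block $J_k=[R^k,R^{k+1}]\cap\mathbb Z$ *inner* if $R^{k-2}\ge W$ and $R^{k+2}\le D$. The splits of $[W,D]$ outside inner blocks are covered by two applications of (∗∗).

For an inner block, set $s=R^{k-2}$. Apply (9) to $\phi(z)=F(s+z)$, with nodes $x_i=t_i-s$ for $t_i\in[R^{k-1},R^{k+2}]$. Consecutive values of $\ln x_i$ differ by at most
$$\frac{e^h-1+1/W}{1-1/R}\le h':=(1+\delta)h .$$
For $t\in J_k$, these values extend at least $Y$ to each side of $\ln(t-s)$. Hence, by (2),
$$-\ln|\mathcal B(t-s)|\ge2\sum_{1\le j\le Y/h'}\Gamma(jh')\ge\frac2{h'}\int_{h'}^Y\Gamma\ge\frac{(1-\delta)\pi^2}{2h'}\ge(1+3\delta)\Lambda .\tag{10}$$

**Step 4: Certifying the estimates.** In each inner block, evaluate $f$ at the split $\widehat t_k$ with the smallest estimate. If any value is below $U_0$, we have found the minimiser. Otherwise, let $\mu_k\in[U_0,U]$ be the minimum of $U$ and the values $f(\widehat t_j)$ over inner blocks with $j\le k$.

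For $j\le k-3$ we have $\widehat t_j\le s$. On $\Re z\ge s$ it follows that
$$|F(z)|\le a(\widehat t_j)^2\le\kappa F(\widehat t_j)\le2\kappa f(\widehat t_j).$$
Also $|F|\le U$ there, so $|F|\le2\kappa\mu_{k-3}$. By (9), (10) and Step 1, the estimates of $f$ on $J_k$ have error at most $3\varepsilon e^{-3\delta\Lambda}\mu_{k-3}$.

If $f(\widehat t_k)\ge e^{-\delta\Lambda}\mu_{k-3}$, twice this error is at most $\varepsilon f(\widehat t_k)/2$. Then $f(\widehat t_k)\le(1+\varepsilon)\min_{J_k}f$.

Otherwise $\mu_k<e^{-\delta\Lambda}\mu_{k-3}$. This happens for at most $3\ln(K^{10})/(\delta\Lambda)=O(1/\delta)$ blocks, and we treat each of them again by (∗∗).

Finally, evaluate the best estimated split among all those treated by (∗) or (∗∗), and return the best split evaluated. The minimiser lies in a certified block or in a region where (6) applies, so the output is $\varepsilon$-optimal. The number of evaluations is at most
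$$\frac{\ln T}h+O(\ln T)+O_\delta(\Lambda)+o(\Lambda\ln T)=(1+6\delta+o(1))\frac2{\pi^2}\Lambda\ln T .\qquad∎$$

### C.6 Proof of the lower bound in Theorem 5

For $\nu>0$, let $\mathcal A_\nu$ be the set of Laplace transforms of finite real measures on $\{0\}\cup[\nu,\infty)$. It is a Banach algebra under the total variation norm $\|\cdot\|_{\mathcal A}$.

**Lemma 9 (Realisation).** *Let $P=c+\sum_ih_i^2$ be a finite sum, where $h_i\in\mathcal A_\nu$, $c>0$ and $c\ge36\kappa^{-1}\sum_i\|h_i\|_{\mathcal A}^2$. Then some $f\in\mathcal F_\kappa$ satisfies*
$$|\sqrt f-\sqrt P|\le2\sqrt{\kappa P(0)}\,e^{-T\min\{\nu,1/\kappa\}}\quad\text{on }[T].$$

*Proof.* Call $t\mapsto\|e^{-tG}w\|_A^2$ an *ideal curve* if $G$ is symmetric with spectrum in $\{0\}\cup[\nu,\infty)$ and $A\succ0$ has condition number at most $\kappa/2$. After rescaling $w$, we may assume $\kappa^{-1}I\preceq A\preceq I/2$. By taking direct sums, the closure $\mathcal K\subset\mathbb R^{[T]}$ of the ideal curves is a convex cone. It contains the non-negative constants.

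Let $x=e^{-\lambda t}$ with $\lambda\in\{0\}\cup[\nu,\infty)$. The choice
$$e^{-tG}w=\frac1{\sqrt2}\begin{pmatrix}3\\x\end{pmatrix},\qquad A=\begin{pmatrix}1&-1/3\\-1/3&1\end{pmatrix}$$
gives the ideal curve $\frac92-x+\frac12x^2$. By telescoping,
$$9-x=\sum_{j\ge0}2^{-j}\Big(\tfrac92-x^{2^j}+\tfrac12x^{2^{j+1}}\Big)\in\mathcal K .\tag{11}$$

Next let $h=\sum_jc_je^{-\lambda_jt}\in\mathcal A_\nu$ be a non-zero finite sum. Take $G=\operatorname{diag}(\lambda_j)$, $w_j=|c_j|^{1/2}$ and $m_j=\operatorname{sign}(c_j)w_j$. Let $A=mm^\top+\theta I$ with $\theta=4\|h\|_{\mathcal A}/\kappa$. Its condition number is at most $1+\kappa/4\le\kappa/2$, and the resulting ideal curve is
$$h^2+\theta\sum_j|c_j|e^{-2\lambda_jt}.$$
Adding $\theta|c_j|(9-e^{-2\lambda_jt})$ for each $j$ and using (11) gives $h^2+36\|h\|^2_{\mathcal A}/\kappa\in\mathcal K$. On $[T]$, every $h\in\mathcal A_\nu$ is a limit of finite sums of no larger norm. Thus $P\in\mathcal K$.

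Finally, take an ideal curve with $\kappa^{-1}I\preceq A\preceq I/2$. Let $w_0$ be the projection of $w$ onto $\ker G$, and set $\Delta=-w_0$. Then (1) becomes $g=u-E(u-w_0)$, and
$$\|E(t)(u(t)-w_0)\|\le e^{-(T-t)/\kappa-\nu t}\|w\|,\qquad\|w\|^2\le\kappa\|w\|_A^2 .$$
The factor $2$ in the statement absorbs two arbitrarily small errors. One comes from approximating $P$ by an ideal curve, and the other from making the zero eigenvalue of $G$ positive. ∎

Let $n=\lfloor(1-5\delta)\frac2{\pi^2}\Lambda\ln T\rfloor$. We show that every algorithm with fewer than $n$ evaluations fails on some instance.

**Step 1: The answers.** Define
$$\varphi_0(t)=4^{-\ell(t)},\qquad\varphi_j(t)=(1-2^{-\ell(t)})^2e^{-jt/T}\quad(1\le j\le n).$$
These are allocation curves of one-dimensional instances with $A=1/2$, and they take values in $[0,1]$. Put $c=1/(2\varepsilon)$ and $\zeta=1/(100(n+1))$. Answer all queries according to
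$$f^\circ=1+c+\zeta\sum_{j=0}^n\varphi_j .$$
Let $Q$ consist of the queried splits and the output, so that $|Q|\le n$.

**Step 2: An undetected valley.** Put $\alpha=1-\delta$. On the sector $\Omega=\{z\neq0:|\arg z|<\pi/(2\alpha)\}$, define
$$\beta(z)=\exp\Big(-\big(T^\delta/z\big)^\alpha-\big(z/T^{1-\delta}\big)^\alpha\Big)\prod_{s\in Q\setminus\{0\}}\frac{z^\alpha-s^\alpha}{z^\alpha+s^\alpha}.$$
Then $|\beta|\le1$ on $\Omega$. By (2), the average of $-\ln|\beta(e^y)|$ over $y\in[\delta\ln T,(1-\delta)\ln T]$ is at most
$$2+\frac{n\pi^2}{2\alpha(1-2\delta)\ln T}\le2+(1-2\delta)\Lambda\le(1-\delta)\Lambda .$$
Hence $\sigma:=\max_{t>0}|\beta(t)|\ge e^{-(1-\delta)\Lambda}$. Let $t_0$ attain this maximum. The exponential factor forces $T^\delta/\Lambda^2\le t_0\le\Lambda^2T^{1-\delta}$.

Set $V=1-\beta/\beta(t_0)$. Then $V=1$ on $Q\setminus\{0\}$ and $V(t_0)=0$. Moreover, $0\le V\le2$ on $(0,\infty)$ and $|V|\le2/\sigma$ on $\Omega$.

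The three-lines theorem gives $|\beta(e^{y+i\theta})|\le\sigma^{1-2\alpha|\theta|/\pi}\le e\sigma$ for $|\theta|\le1/\Lambda$. By Cauchy's estimate, $|\frac d{dy}V(e^y)|\le e\Lambda$. The integer $t_1\in[T]$ nearest to $t_0$ therefore has $V(t_1)=O(\Lambda/t_0)=o(1)$.

**Step 3: Factorisation.** We claim that $V=\phi_1^2+\phi_2^2$, where each $\phi_i$ is holomorphic on $\Omega$, real on $(0,\infty)$, and bounded by $\sqrt{2/\sigma}$.

Write $\phi^*(z)=\overline{\phi(\bar z)}$, and identify $\Omega$ with the disc by a conformal map that respects conjugation. The zeros of $V$ are symmetric under conjugation, and its real zeros have even order. Let $\mathcal B_+$ be the Blaschke product formed from the zeros in the upper half, together with the real zeros at half their order.

By Riesz factorisation [6], $V/(\mathcal B_+\mathcal B_+^*)$ has no zeros and is bounded by $2/\sigma$. It is positive on the real axis. Let $\phi$ be $\mathcal B_+$ times its square root, chosen positive on that axis. Then $V=\phi\phi^*$, and the claim holds with $\phi_1=(\phi+\phi^*)/2$ and $\phi_2=(\phi-\phi^*)/(2i)$.

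**Step 4: Passing to Laplace transforms.** Let $\omega(z)=4ze^{1-z}/(1+z)^2$, so that $\omega(0)=0$ and $\omega(1)=1$. Suppose that $\chi$ is bounded and holomorphic on $\Omega$ and real on $(0,\infty)$. Then
$$\omega\chi\in\mathcal A_1,\qquad\|\omega\chi\|_{\mathcal A}\le C_\delta\sup|\chi| .\tag{12}$$

To see this, note that $\Omega$ is wider than a half-plane. Cauchy's estimate therefore gives $|z\chi'(z)|\le C_\delta\sup|\chi|$ for $\Re z>0$. So $\Psi(z)=z\chi(z)/(1+z)^2$ satisfies
$$|\Psi(z)|+|\Psi'(z)|\le\frac{C_\delta\sup|\chi|}{|1+z|}\qquad(\Re z>0).$$
By the Paley–Wiener theorem [6], $\Psi$ is the Laplace transform of a real function $\psi$ with $\int_0^\infty(1+\lambda^2)\psi(\lambda)^2d\lambda\le C_\delta\sup|\chi|^2$. Cauchy–Schwarz bounds $\int|\psi|$, and the factor $e^{-z}$ moves the support to $[1,\infty)$. This proves (12).

Now put $\vartheta(t)=\frac\pi2\omega(t/t_0)$, and define
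$$h_1=\phi_1\sin\vartheta,\qquad h_2=\phi_2\sin\vartheta,\qquad h_3=\cos\vartheta,$$
extended to $t=0$ by continuity. Apply (12) to $\chi=1$ and to $\chi(z)=\phi_i(t_0z)$. Expanding $\cos\vartheta$ and $(\sin\vartheta)/\vartheta$ as power series in the Banach algebra gives $h_i\in\mathcal A_{1/t_0}$, with
$$\frac{36}\kappa\sum_i\|h_i\|_{\mathcal A}^2\le\frac{C_\delta}{\kappa\sigma}\le\frac{C_\delta e^{-\delta\Lambda}}\varepsilon\le c .$$

The function
$$P=c+\sum_ih_i^2=c+1-(1-V)\sin^2\vartheta$$
takes values in $[c,c+2]$. It equals $c+1$ on $Q$ and $c+o(1)$ at $t_1$. Since $\kappa/\varepsilon=T^{o(1)}$, Lemma 9 yields $f_1\in\mathcal F_\kappa$ with $|f_1-P|\le\exp(-T^{\delta/2})$ on $[T]$.

**Step 5: Exact agreement.** We solve $\zeta\sum_jc_j\varphi_j=P-f_1$ on $Q$. If $T\in Q$, the equation at $T$ determines $c_0$, because the other $\varphi_j$ vanish there. Otherwise take $c_0=0$.

Divide the remaining equations by $\varphi_1(t)\ge1/(4e)$. They become a polynomial interpolation problem at no more than $n$ nodes $e^{-t/T}\in[1/e,1]$, separated by at least $1/(eT)$. The coefficients of each Lagrange polynomial have absolute sum at most $(2eT)^n=\exp(O(\ln^3T))$. Hence there is a solution with $\max_j|c_j|=o(1)$.

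By Lemma 1, $f=f_1+\zeta\sum_j(1+c_j)\varphi_j$ belongs to $\mathcal F_\kappa$. It equals $f^\circ$ on $Q$, so the algorithm's output has value at least $c+1$. On the other hand,
$$(1+\varepsilon)f(t_1)\le(1+\varepsilon)(c+0.1)\le c+0.7 .$$
The output is therefore not $\varepsilon$-optimal. Since $\delta$ was arbitrary, this and C.5 prove Theorem 5. ∎

### C.7 Proof of the lower bounds in Theorem 3

Taking $\varepsilon_0$ small makes $\Lambda$ as large as we wish. If $\ln T>e^{\Lambda/4}$, Theorem 5 gives the deterministic bound. It remains to bound $N^{\rm ran}\le N$ from below when $\ln T\le e^{\Lambda/4}$.

At least one evaluation is always needed. Indeed, $T$ is the only $\varepsilon$-optimal split for the curve $\varphi_1$ of C.6, and it is not $\varepsilon$-optimal for $\varphi_0$. This settles bounded $T$. We may thus assume $M:=\lfloor c_1\min\{\Lambda,T\}\rfloor\ge12$, where $c_1\le1/160$ is a small constant.

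**Step 1: Bumps with bounded overlap.** Let $y_1,\dots,y_M$ be the zeros of the Chebyshev polynomial $\mathsf T_M$. Fejér's polynomials [7]
$$P_j(x)=(1-xy_j)\Big(\frac{\mathsf T_M(x)}{M(x-y_j)}\Big)^2$$
have degree at most $2M-1$. They are non-negative on $[-1,1]$, sum to $1$, and satisfy $P_j(y_j)=1$. At least $M/10$ of the nodes lie in $[1/4,3/4]$.

For each such node and each scale $\tau=80M2^k\le T/2$ with $k\ge0$, form the function
$$t\mapsto x(1-x)P_j(x),\qquad x=e^{-t/\tau}.$$
Enumerate these functions as $\psi_1,\dots,\psi_n$. Then $n=\Omega(\Lambda\ln(1+T/\Lambda))$ and $n\le2\Lambda e^{\Lambda/4}$. They have three properties.

* For $t\ge0$ we have $\psi_i(t)\ge0$ and $\sum_i\psi_i(t)\le1$. This is because the terms $x-x^2$ telescope across dyadic scales.
* Each $\psi_i$ is at least $1/8$ at some $t_i\in[T-1]$. Its value at $x=y_j$ is at least $3/16$, and rounding $t$ moves $x$ by at most $1/(160M)$. Bernstein's inequality bounds the derivative in $x$ by $10M$ for $|x|\le0.8$.
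* We can write $\psi_i=\sum_lc_{il}e^{-\lambda_{il}t}$, with $\lambda_{il}>0$ and $c_{il}\ne0$, so that $S:=\sum_{i,l}|c_{il}|\le2\Lambda e^{3\Lambda/8}$. Indeed, expansion in Chebyshev polynomials bounds the coefficient sum of each $\psi_i$ by $e^{O(M)}$, which is at most $e^{\Lambda/8}$ for small $c_1$.

**Step 2: The instances.** For $x\in\mathbb R^n$, let $h_x=\sum_ix_i\psi_i$. Use one coordinate vector $e_0$, one coordinate for each pair $(i,l)$, and one spare coordinate. Let $\tilde u(t)$ have entries $w_{il}e^{-\lambda_{il}t}$, where $w_{il}=(\kappa\varepsilon|c_{il}|/S)^{1/2}$, and zeros in the other two coordinates. For a small $\nu>0$, set
$$u(t)=e^{-\nu t}e_0+\tilde u(t),\qquad\Delta=-e_0 .$$

For $\|x\|_\infty\le265$, put $m_0=1/2$ and $m_{il}=\varepsilon x_ic_{il}/w_{il}$. Then $\sum m_{il}^2\le265^2S^2e^{-\Lambda}\le3/4$, so the spare coordinate can complete $m$ to a unit vector. Let $A$ have eigenvalue $1/2$ on $m$ and eigenvalue $1/\kappa$ on $m^\perp$.

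For each $t$, the value $f(t)$ depends on $x$ only through $y:=m^\top\tilde u(t)=\varepsilon h_x(t)$. Put $r_1=1-2^{-\ell(t)}$ and $r_2=1-(1-1/\kappa)^{\ell(t)}\le r_1$. At $\nu=0$ we have $g=e_0+(I-E)\tilde u$, and hence
$$f=f_0+\Big(\frac{r_1}2-\frac{r_2}\kappa\Big)y+\Big(\frac{r_1^2}2-\frac{r_2^2}\kappa\Big)y^2+\frac{r_2^2}\kappa\|\tilde u\|^2,\qquad f_0=\frac18+\frac3{4\kappa}.$$
The coefficients of $y$ and $y^2$ lie in $[0,1/2]$, and the first is at least $1/8$ for $t<T$. The last term lies in $[0,\varepsilon]$. Fix $\nu>0$ so small that $f$ differs from this formula by at most $\varepsilon/2$, uniformly in $x$ and $t$.

For $\varepsilon_0\le265^{-2}$, we obtain two facts.

* If $|h_x(t)|\le1$, then $f(t)\ge f_0-\varepsilon$.
* If $x\in[-1,1]^n-264e_j$, then $h_x(t_j)\le-32$, and so $f(t_j)\le f_0-2\varepsilon$.

Since $f_0<1$, for such $x$ no split with $|h_x(t)|\le1$ is $\varepsilon$-optimal.

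**Step 3: A change of variables.** Let $\xi\in\mathbb R^n$ have density $\varrho(\xi)\propto\prod_i(1-\xi_i^2)_+^4$. Let $j$ be independent and uniform on $\{1,\dots,n\}$, and take $x=\xi-264e_j$.

Fix a deterministic algorithm that makes $q$ evaluations, one of them at its output. By Step 2, we may regard it as receiving the linear measurements $h_x(t)$, and run it on any $x\in\mathbb R^n$. Let $\Pi(x)$ be the orthogonal projector onto the span of the vectors $(\psi_i(t))_{i\le n}$ that it queries.

Adding a vector of $\ker\Pi(x)$ to $x$ changes no answer, by induction on the queries. The finitely many possible query sequences partition $\mathbb R^n$ into measurable cells. For each $j$, the map
$$\xi\mapsto x'=\xi-264\,(I-\Pi(\xi))e_j$$
translates every cell onto itself. It therefore preserves Lebesgue measure.

Put $v=264\,\Pi(\xi)e_j$, so that $x'=\xi+v-264e_j$. If $\xi$ and $\xi+v$ both lie in $(-1,1)^n$, the algorithm fails on $x'$, because $|h_{x'}(\widehat t)|=|h_\xi(\widehat t)|\le1$. Changing variables gives
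$$\mathbb P(\text{failure})\ge\mathbb E\,\frac{\varrho(\xi+v)}{\varrho(\xi)} .\tag{13}$$

**Step 4: The density ratio.** Let $d_i=1-|\xi_i|$ and $s=\nabla\ln\varrho(\xi)$. Then $\mathbb Ed_i^{-4}=O(1)$ and $|s_i|\le8/d_i$. Put $Z=\sum_iv_i^2/d_i^2$. If $Z\le1/4$, the inequality $\ln(1+r)\ge r-r^2$ for $|r|\le1/2$ gives
$$\ln\frac{\varrho(\xi+v)}{\varrho(\xi)}\ge s^\top v-8Z .$$

We have $\sum_j\Pi_{ij}^2=\Pi_{ii}$ and $\sum_i\Pi_{ii}^2\le q$. Averaging first over $j$ and then applying Cauchy–Schwarz gives
$$\mathbb EZ=\frac{264^2}n\,\mathbb E\sum_i\frac{\Pi_{ii}}{d_i^2}=O\big(\sqrt{q/n}\big),\qquad\mathbb E(s^\top v)^2=\frac{264^2}n\,\mathbb E\|\Pi s\|^2=O(1).$$

Suppose that $q\le c_2n$ for a small constant $c_2$. By Markov's inequality, with probability at least $1/2$ the ratio in (13) is bounded below by a positive constant. So the algorithm fails with probability at least an absolute constant $c_3>0$. Conditioning on the random seed extends this to randomised algorithms.

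Finally, take an algorithm that succeeds with probability at least $2/3$ using $q_0\ge1$ evaluations. Run it independently $k$ times, where $k$ is an absolute constant with $3^{-k}<c_3$. Evaluate the $k$ outputs and return the best. The failure probability is now below $c_3$, so $k(q_0+1)>c_2n$. Hence $q_0=\Omega(\Lambda\ln(1+T/\Lambda))$. ∎
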